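\documentclass{llncs}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Inf}{\mathrm{Inf}}
\begin{document}

\title{Partial Degree Bounded Edge Packing in Weighted Hypergraphs: Approximability up to a Constant Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Aurora, Singh and Mehta raised three questions about the Partial Degree Bounded Edge Packing (PDBEP) problem, concerning edge weights, hypergraphs and inapproximability. We study them together. The input is an edge-weighted $k$-uniform hypergraph with an arbitrary degree bound at each vertex. The goal is a heaviest set of edges in which every edge has at least $t$ vertices within their bounds. For all $1\le t<k$ we give a randomized polynomial time algorithm with approximation factor
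\[
O\left(\binom{k}{t}\frac{k}{(k-t)\sqrt{\min\{t,k-t\}}}\right).
\]
Using the recently announced Unique Games Theorem, we show that for every fixed $k$ and $t$ this factor is optimal up to an absolute constant, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The best factor is thus $\Theta(k)$ for $t=1$, $\Theta(k^2)$ for $t=k-1$, and $\Theta(2^k/k)$ for $t=\lceil k/2\rceil$. With unit weights, factor $4k$ is achievable for every $t$. So weights, which cost only a constant factor in graphs, can cost a factor exponential in $k$ in hypergraphs.
\end{abstract}

\section{Introduction}
For integers $1\le t\le k$, the problem \emph{$(k,t)$-PDBEP} is defined as follows. The input is a $k$-uniform hypergraph $H=(V,E)$, possibly with parallel edges, an integer bound $c_v\ge0$ for each vertex, and a weight $w_e\ge0$ for each edge. Call a vertex $v$ \emph{good} for a set $Y\subseteq E$ if it lies in at most $c_v$ edges of $Y$. The set $Y$ is \emph{feasible} if each of its edges contains at least $t$ good vertices. We seek a feasible set of maximum weight, and denote this weight by $\OPT$. Subsets of feasible sets are feasible. We discard all edges having fewer than $t$ vertices with positive bounds, so every single edge is feasible.

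The case $k=2$, $t=1$ is the partial degree bounded edge packing problem of Zhang \cite{Zhang}, with the arbitrary bounds introduced by Aurora, Singh and Mehta \cite{ASM}. In the interpretation of \cite{ASM}, vertices are resources and edges are jobs, and a job succeeds if one of its two resources is not overloaded. That paper closes with three directions: a constant factor for weighted edges, an extension to jobs with more than two resources, and lower bounds that match the algorithms. Once a job has $k$ resources, we must say how many of them it needs. The parameter $t$ covers every choice, from one resource to all of them. For $t=k$ we get the classical hypergraph $b$-matching problem.

\subsection{Related Work}
Zhang \cite{Zhang} proved that the graph problem is NP-hard and approximated it for the uniform bounds $1$ and $2$. For arbitrary bounds, Aurora, Singh and Mehta \cite{ASM} obtained factor $2$ with unit weights and factor $O(\log|V|)$ with general weights. Their journal version \cite{ASMj} also treats a generalization to $k$-uniform hypergraphs, for which it obtains a constant factor by Lagrangian relaxation. Aurora, Jena and Raman \cite{AJR} gave a constant factor for weighted graphs and proved APX-hardness.

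Two special cases have been studied under other names. For $t=1$ with unit bounds and weights, a solution corresponds to an induced matching in the incidence graph of $H$. The work of Chalermsook, Laekhanukit and Nanongkai \cite{CLN} on bounded degree induced matching gives hardness $k^{1-\epsilon}$ here. For $t=k$ with unit bounds we get $k$-set packing. Lee, Svensson and Thiery \cite{LST} proved hardness $\Omega(k)$ for it, and Hajiaghayi and Mittal \cite{HM} have recently shown that its best factor is $(1/4+o(1))k$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We know of no earlier matching bounds for $t<k$.

We borrow several ideas from constraint satisfaction. Charikar, Makarychev and Makarychev \cite{CMM} used semidefinite programming to gain a factor $\Omega(k)$ over a random assignment for Boolean Max $k$-CSP, and Chan \cite{Chan} proved that a larger order of gain is NP-hard. Austrin and H{\aa}stad \cite{AH} showed that, when variables cannot be negated, hardness follows from distributions whose pairwise correlations are equal and non-negative. Lee \cite{Lee} proved hardness of graph pricing through acyclic instances of a directed cut problem, building on the acyclic digraphs with small directed cuts of Alon et al.\ \cite{ABGLS}.

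\subsection{Our Contribution}
For $1\le t<k$ we write
\[
s=k-t,\qquad m=\min\{s,t\},\qquad
q=q(t,s)=\max_{0\le\theta\le1}\theta^t(1-\theta)^s=\frac{t^ts^s}{k^k}.
\]
Stirling's formula gives $\binom kt q=\Theta(\sqrt{k/(st)})$, and $m/2\le st/k\le m$. Hence
\[
R(k,t):=\frac{k}{s\,m\,q}=\Theta\left(\binom kt\frac{k}{s\sqrt m}\right).
\]
All hidden constants in this paper are independent of $k$ and $t$.

Our main result is that $R(k,t)$ is the approximation threshold of weighted $(k,t)$-PDBEP, up to a constant factor. Theorem \ref{thm:alg} gives a randomized $O(R(k,t))$ approximation, which runs in polynomial time even when $k$ and $t$ are part of the input. Theorem \ref{thm:hard} shows, for every fixed $k$ and $t$, that factor $\Omega(R(k,t))$ is necessary unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The lower bound uses Khot's Unique Games Conjecture \cite{Khot}, a proof of which appears in the recent preprint \cite{UG}. We do not optimize constants, and the two theorems give nothing new for $k=2$.

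For comparison, Theorem \ref{thm:easy} gives simple algorithms with factor $4k$ for unit weights and factor $4k\max_vc_v$ for general weights. For $t=\lceil k/2\rceil$, under the same assumptions, the threshold is therefore $\Theta(k)$ if either the weights or the bounds are at most one and integral, and $\Theta(2^k/k)$ when both are arbitrary.

The quantity $R(k,t)$ is the product of two costs. Deciding which vertices are to be good costs $1/(mq)$, and respecting their bounds costs a further $k/s$. The obvious algorithm chooses the good vertices at random and then approximates a $b$-matching. It has factor $t/q$, which is too large by $\Theta(m^2)$. We save one factor $m$ by a correlated assignment of edges to the units of capacity of their vertices. We save the other by a semidefinite program which forces every congested edge to have a long vector. The rounding then favors an edge in proportion to the competition it faces. For the lower bound, we use weights and bounds of widely different magnitudes to simulate negated variables, and we show that the two costs multiply.

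\section{Approximation Algorithm for the weighted case}
For $t=1$ the random partition idea of Balcan and Blum \cite{BB} is enough. Put each vertex in a set $U$ independently with probability $1/k$, and let each $v\in U$ take the $c_v$ heaviest edges $e$ with $e\cap U=\{v\}$, or all of them if there are fewer. Assign each edge of an optimal solution to one of its good vertices. The edge meets $U$ in exactly that vertex with probability $q\ge1/(\mathrm{e}k)$, and at most $c_v$ edges are assigned to $v$. So the factor is at most $\mathrm{e}k$. We now treat all $1\le t<k$.

\subsection{The Semidefinite Program}
A \emph{pattern} $a$ consists of an edge $e_a$ and a set $S_a\subset e_a$ of $t$ vertices with positive bounds. The vertices of $S_a$ are its \emph{heads}, and those of $T_a=e_a\setminus S_a$ are its \emph{tails}. Patterns $a$ and $b$ are \emph{compatible} if $S_a\cap T_b=S_b\cap T_a=\emptyset$. Distinct patterns of one edge are never compatible. Put
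\[
\delta=\frac m{2k},\qquad \alpha=\frac tk+\delta,\qquad\beta=\frac sk+\delta .
\]
These numbers satisfy
\begin{equation}\label{eq:ab}
1-\alpha\ge\frac s{2k},\qquad 1-\beta\ge\frac t{2k},\qquad \beta\le3(1-\alpha).
\end{equation}
For distinct compatible patterns with a common head define
\[
K(a,b)=\frac{\alpha^{|S_b\setminus S_a|}\,\beta^{|T_b\setminus T_a|}}{\min\{c_v: v\in S_a\cap S_b\}},
\]
and let $K(a,b)=0$ for all other pairs. This number will bound the chance that $b$ gets in the way of $a$.

The program has a scalar $y_a$ for each pattern and a vector $x_v$ for each vertex. We use the abbreviations
\[
\kappa_a=y_a+\sum_bK(a,b)y_b,\qquad
z_a=\frac1t\sum_{v\in S_a}x_v-\frac1s\sum_{v\in T_a}x_v,\qquad
h_a=\|z_a\|^2+\frac1m ,
\]
and call $\kappa_a$ the \emph{congestion} of $a$.
\begin{eqnarray*}
\textrm{SDP: maximize } & & \sum_a w_{e_a}y_a\\
\textrm{subject to } & & \kappa_a\le \frac{49k}{s}\,h_a\quad\forall a\\
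 & & y_a\ge0\quad\forall a\\
 & & \|x_v\|^2\le1\quad\forall v\in V
\end{eqnarray*}
All constraints are linear in $y$ and the Gram matrix of the vectors.

\begin{lemma}\label{lem:relax}
The optimal value of SDP is at least $\OPT$.
\end{lemma}

\begin{proof}
Let $Y$ be an optimal solution. Use one-dimensional vectors, with $x_v=1$ if $v$ is good for $Y$ and $x_v=0$ otherwise. If $f\in Y$ has exactly $t$ good vertices, set $y_b=1$ for the pattern $b$ of $f$ with these heads. If $f\in Y$ has more, fix a set $Q_f$ of $t+1$ of them, and set $y_b=1/(t+1)$ for the $t+1$ patterns of $f$ with $S_b\subset Q_f$. Set all other $y_b$ to zero. The objective value is $\OPT$.

Fix a pattern $a$. Either $y_a\le1/(t+1)$ or $y_a=z_a=1$, so $y_a\le h_a$. Order the heads of $a$ as $v_1,\dots,v_t$ with $c_{v_1}\le\dots\le c_{v_t}$. For $f\in Y$ let $B_f$ be the set of patterns $b$ of $f$ with $K(a,b)y_b>0$, and consider an edge $f$ with $B_f\ne\emptyset$. By compatibility, $S_a\cap S_b=S_a\cap f$ for all $b\in B_f$. Let $i=i(f)$ be the least index with $v_i\in f$, and let $d=t-|S_a\cap f|$. Then $d\ge i-1$ and $v_i$ is good. For all $b\in B_f$ we have $|S_b\setminus S_a|=d$, and the denominator of $K(a,b)$ is $c_{v_i}$. With $\lambda=\sqrt\alpha$, we claim that
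\begin{equation}\label{eq:one}
\sum_{b\in B_f}y_b\,\alpha^d\beta^{|T_b\setminus T_a|}\le12\,h_a\lambda^{d}.
\end{equation}

\emph{Case 1: $f$ has exactly $t$ good vertices.} Then $B_f=\{b\}$, and $x_v$ is $1$ on $S_b$ and $0$ on $T_b$. Put $d'=|T_b\setminus T_a|=|T_a\setminus T_b|$. If $d\le t/4$ and $d'\le s/4$, then $z_a\ge(t-d)/t-d'/s\ge1/2$. So $h_a\ge1/4$ and (\ref{eq:one}) holds. Otherwise (\ref{eq:ab}) gives
\[
\lambda^d\beta^{d'}\le\exp\left(-\frac{sd}{4k}-\frac{td'}{2k}\right)
\le\exp\left(-\frac{st}{16k}\right)\le \mathrm{e}^{-m/32}\le\frac{12}m ,
\]
and (\ref{eq:one}) holds again.

\emph{Case 2: $f$ has more than $t$ good vertices.} Now $y_b=1/(t+1)\le h_a$, and each $b\in B_f$ omits one vertex of $Q_f$ from its heads. If $Q_f$ contains a tail of $a$, that vertex must be the omitted one. So $|B_f|=1$ and (\ref{eq:one}) holds. Otherwise the omitted vertex belongs to $T_b\setminus T_a$. By compatibility it also belongs to $Q_f\setminus S_a$, a set of size $d+1$. So the left side of (\ref{eq:one}) is at most $h_a(d+1)\beta\lambda^{2d}$. We have $\beta\le6(1-\lambda)$ by (\ref{eq:ab}), and $(d+1)\lambda^d\le\sum_{n\ge0}\lambda^n=1/(1-\lambda)$. This proves the claim.

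For each $i$, at most $c_{v_i}$ edges have $i(f)=i$, because such edges contain the good vertex $v_i$. Therefore
\[
\sum_bK(a,b)y_b\le12h_a\sum_{i=1}^t\lambda^{i-1}\le\frac{24h_a}{1-\alpha}\le\frac{48k}s\,h_a .
\]
Adding $y_a\le h_a$ gives the constraint of $a$. $\Box$
\end{proof}

\subsection{The Algorithm}
Step 1: If $|E|\le R(k,t)$, output a heaviest edge and stop. Otherwise solve SDP and discard the patterns with $y_a=0$.

Step 2: Draw a standard Gaussian vector $g$. Let $\xi_v$ be the point of $[-\delta,\delta]$ closest to $\frac{\sqrt m}{4k}\langle g,x_v\rangle$. Given $g$, put each vertex $v$ in a set $U$ independently with probability $t/k+\xi_v$. Call a pattern $a$ \emph{alive} if $e_a\cap U=S_a$.

Step 3: Independently mark each pattern $a$ with probability $y_a/(4\kappa_a)$. Call it \emph{active} if it is marked and alive.

Step 4: For each pattern $a$ draw an independent uniform number $\theta_a\in[0,1)$. The \emph{slot} of $a$ at a head $v$ is $\lfloor c_v\theta_a\rfloor$. Two distinct patterns \emph{collide} if they have the same slot at a common head.

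Step 5: \emph{Accept} each active pattern $a$ that collides with no active pattern $b$ having $\kappa_b\ge\kappa_a$. Output the edges of the accepted patterns.

\begin{lemma}\label{lem:feas}
Accepted patterns have distinct edges, and the output is feasible.
\end{lemma}

\begin{proof}
An edge has at most one alive pattern. Of two colliding active patterns at least one is rejected. If $v\in U$, then $v$ is a head of every accepted pattern whose edge contains it, and these patterns have different slots at $v$. So all vertices of $U$ are good. Each output edge has $t$ vertices in $U$. $\Box$
\end{proof}

The next lemma is a biased version of the gain over random assignment in \cite{CMM}.

\begin{lemma}\label{lem:alive}
Every pattern $a$ is alive with probability at least $10^{-4}\,q\,m\,h_a$.
\end{lemma}

\begin{proof}
Put $n_v=t$ for $v\in S_a$ and $n_v=-s$ for $v\in T_a$. Then
\[
\Pr[a\textrm{ alive}\mid g]=q\prod_{v\in e_a}\left(1+\frac{k\xi_v}{n_v}\right),
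\qquad\left|\frac{k\xi_v}{n_v}\right|\le\frac12 .
\]
Write $N_v=\langle g,x_v\rangle$, so that $\Ex N_v^2\le1$. The truncation in Step 2 satisfies
\[
\left|k\xi_v-\frac{\sqrt m}4N_v\right|=\frac{\sqrt m}4\max\{|N_v|-2\sqrt m,0\}\le\frac{N_v^2}{32},
\]
where the inequality follows from $(|N_v|-4\sqrt m)^2\ge0$. Also $(k\xi_v)^2\le mN_v^2/16$. Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, we get
\[
\Pr[a\textrm{ alive}\mid g]\ge q\exp\left(\frac{\sqrt m}4\langle g,z_a\rangle-W\right),\qquad
W=\sum_{v\in e_a}\left(\frac{N_v^2}{32|n_v|}+\frac{mN_v^2}{16n_v^2}\right).
\]
Here $\Ex W\le\frac1{16}+\frac m{16}(\frac1t+\frac1s)\le\frac3{16}$, so $\Pr[W>3]\le1/16$. Moreover $\Pr[\langle g,z_a\rangle\ge\|z_a\|]\ge0.15$. Hence, with probability at least $1/12$, both $W\le3$ and $\langle g,z_a\rangle\ge\|z_a\|$ hold. As $\mathrm{e}^{u/4}\ge(1+u^2)/32$ for $u\ge0$,
\[
\Pr[a\textrm{ alive}]\ge\frac{q\,(1+m\|z_a\|^2)}{12\cdot32\cdot \mathrm{e}^3}\ge10^{-4}q\,m\,h_a .\qquad\Box
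\]
\end{proof}

\begin{lemma}\label{lem:accept}
Given that a pattern $a$ is active, it is accepted with probability at least $1/2$.
\end{lemma}

\begin{proof}
Only a compatible pattern $b$ that shares a head with $a$ can cause its rejection. For every $g$, a vertex is in $U$ with probability at most $\alpha$ and outside $U$ with probability at most $\beta$. Therefore
\[
\Pr[a,b\textrm{ alive}\mid g]\le\alpha^{|S_b\setminus S_a|}\beta^{|T_b\setminus T_a|}\Pr[a\textrm{ alive}\mid g],
\]
and the same holds after averaging over $g$. A collision at $v$ implies $|\theta_a-\theta_b|<1/c_v$. So $a$ and $b$ collide with probability at most $2/\min\{c_v:v\in S_a\cap S_b\}$. The set $U$, the marks and the numbers $\theta$ are independent. Hence the conditional probability that $a$ is rejected is at most
\[
\sum_{b:\,\kappa_b\ge\kappa_a}\frac{y_b}{4\kappa_b}\cdot2K(a,b)\le\frac1{2\kappa_a}\sum_bK(a,b)y_b\le\frac12 .\qquad\Box
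\]
\end{proof}

\begin{theorem}\label{thm:alg}
For all $1\le t<k$, the algorithm outputs a feasible solution of weighted $(k,t)$-PDBEP with expected weight $\Omega(\OPT/R(k,t))$. Its running time is polynomial in the input size, even when $k$ and $t$ are part of the input.
\end{theorem}

\begin{proof}
A heaviest edge has weight at least $\OPT/|E|$, so assume $|E|>R(k,t)$. Then $\binom kt\le1/q\le kR(k,t)<k|E|$, and there are at most $k|E|^2$ patterns. So SDP has polynomial size. A feasible solution with half the optimal value suffices, and one can be found in polynomial time. By Lemmas \ref{lem:alive} and \ref{lem:accept} and the constraint on $\kappa_a$, pattern $a$ is accepted with probability at least
\[
10^{-4}q\,m\,h_a\cdot\frac{y_a}{8\kappa_a}\ge\frac{y_a}{4\cdot10^6\,R(k,t)} .
\]
Lemmas \ref{lem:relax} and \ref{lem:feas} complete the proof. $\Box$
\end{proof}

\section{Inapproximability of the weighted case}
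We use two known hardness results. A \emph{unique game} is a bipartite multigraph with sides $A$ and $B$ and a permutation $\pi_e$ of $[L]$ on each edge. A labeling $\Lambda:A\cup B\to[L]$ satisfies the edge $e=(a,b)$ if $\pi_e(\Lambda(b))=\Lambda(a)$.

\medskip\noindent
{\bf Fact A} (conjectured in \cite{Khot}, proved in \cite{UG}). \emph{For every $\zeta>0$ there is an $L$ for which it is NP-hard to distinguish unique games where some labeling satisfies a $1-\zeta$ fraction of the edges from those where no labeling satisfies more than a $\zeta$ fraction.}

\medskip
For a set family $\mathcal P$, let $\nu(\mathcal P)$ be the largest number of pairwise disjoint members.

\medskip\noindent
{\bf Fact B} (\cite[Theorems 3.1, 4.2 and 4.3]{LST}). \emph{There is a constant $c_0>0$ such that for every $j\ge1$ a randomized polynomial time reduction maps a SAT formula to a nonempty family $\mathcal P$ of $j$-element sets and a number $\nu_0>0$, with the following guarantee. With probability at least $0.9$, we have $\nu(\mathcal P)\ge\nu_0$ if the formula is satisfiable, and $\nu(\mathcal P)\le\nu_0/(c_0j)$ if it is not.}

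\medskip
The sets in \cite{LST} have size six times a large prime. Other large sizes are obtained by padding with new elements. For $j\le1/c_0$ a single set and $\nu_0=1$ will do.

\subsection{Conjunctions with a Fixed Sign Pattern}
A \emph{$(t,s)$-system} consists of a finite set $\mathcal X$ of variables and an explicitly given probability distribution on tuples $(X_1,\dots,X_k)\in\mathcal X^k$, where $k=t+s$. A tuple may repeat a variable. For $f:\mathcal X\to[0,1]$ define
\[
\val(f)=\Ex\Big[\prod_{i\le t}f(X_i)\prod_{i>t}(1-f(X_i))\Big].
\]
We prove a gap of $\Omega(1/(mq))$ for these systems by the method of Austrin and H{\aa}stad \cite{AH}. It calls for a distribution whose first two moments do not distinguish the first $t$ positions from the others.

\begin{lemma}\label{lem:mu}
For all $t,s\ge1$ there is a distribution $\mu$ on $\{-1,1\}^k$ in which all coordinates have mean zero, all pairs of coordinates have the same non-negative correlation, and the vector $u^*$ of $t$ ones followed by $s$ minus ones has probability at least $1/(42m)$.
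\end{lemma}

\begin{proof}
Of the two blocks $\{1,\dots,t\}$ and $\{t+1,\dots,k\}$, let $I$ be one of size $m$ and let $J$ be the other. Let $n$ be the odd number in $\{m,m+1\}$ and put $\gamma=1/(6n+9)$. Draw a vector as follows, and multiply it by an independent uniform sign.
\begin{itemize}
\item With probability $\gamma$, take $u^*$.
\item With probability $8\gamma$, take ones on $I$ and independent signs of mean $1/2$ on $J$.
\item With probability $6n\gamma$, take independent uniform signs on $J$. Independently, on $I$ take the first $m$ coordinates of a uniformly random vector in $\{-1,1\}^n$ with sum $\pm1$.
\end{itemize}
In the last case the squared sum of the $n$ coordinates is $1$, so any two of them have correlation $-1/n$. The overall correlation is therefore $\gamma+8\gamma-6\gamma$ inside $I$, $\gamma+2\gamma$ inside $J$, and $-\gamma+4\gamma$ across the blocks. All three equal $3\gamma$. Finally $\mu(u^*)\ge\gamma/2\ge1/(12m+30)\ge1/(42m)$. $\Box$
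\end{proof}

We recall some notions for functions on the uniform cube $\{-1,1\}^L$; see \cite{OD}. The value $T_\rho\phi(x)$ is the mean of $\phi$ after each bit of $x$ is independently resampled with probability $1-\rho$. The derivative $D_\ell\phi$ is half the difference of the values of $\phi$ at $x_\ell=1$ and $x_\ell=-1$, and $\Inf_\ell(\phi)=\Ex(D_\ell\phi)^2$. Fix $\eta=1/(20k)$ and $\rho=\sqrt{1-\eta}$. For $\phi$ with values in $[0,1]$, the Fourier expansion gives
\begin{equation}\label{eq:inf}
\sum_\ell\Inf_\ell(T_\rho\phi)\le\max_{n\ge0}\,n(1-\eta)^n\le1/\eta .
\end{equation}
As $2+\eta\le1+\rho^{-2}$, the hypercontractive inequality gives $\|T_\rho\psi\|_{2+\eta}\le\|\psi\|_2$ for every real function $\psi$.

\begin{lemma}\label{lem:test}
Let $\phi:\{-1,1\}^L\to[0,1]$ satisfy $\Inf_\ell(T_\rho\phi)\le\tau$ for all $\ell$, and put $G=T_{1-\eta}\phi$. Let $x^1,\dots,x^k$ be the rows of a $k\times L$ matrix whose columns are drawn independently from $\mu$. Then
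\[
\Ex\Big[\prod_{i\le t}G(x^i)\prod_{i>t}(1-G(x^i))\Big]\le q+2^{k+1}\tau^{\eta/2}/\eta .
\]
\end{lemma}

\begin{proof}
Let $\mu'$ be the distribution that gives all coordinates one common uniform sign with probability $3\gamma$, and independent uniform signs otherwise. Its first and second moments are those of $\mu$. Suppose that the columns are drawn from $\mu'$. Condition on which columns use a common sign, and on those signs. The rows are then independent and identically distributed. So the conditional expectation has the form $\theta^t(1-\theta)^s$ and is at most $q$.

Now change the distribution of the columns from $\mu'$ to $\mu$, one at a time. Each row is uniform at every stage. When column $\ell$ is changed, write the $i$-th factor as $A_i+x^i_\ell B_i$. Here $A_i$ and $B_i=\pm D_\ell G(x^i)$ do not depend on column $\ell$ and are at most $1$ in absolute value. Expand the product into $2^k$ terms. A term of degree at most two in column $\ell$ keeps its expectation. Every other term contains three of the $B_i$, so by H\"older's inequality its expectation changes by at most $2\,\Ex|D_\ell G|^3$. Since $D_\ell G=\rho\,T_\rho D_\ell T_\rho\phi$, hypercontractivity gives
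\[
\Ex|D_\ell G|^3\le\Ex|D_\ell G|^{2+\eta}\le\Inf_\ell(T_\rho\phi)^{1+\eta/2}\le\tau^{\eta/2}\,\Inf_\ell(T_\rho\phi).
\]
Sum over $\ell$ and apply (\ref{eq:inf}). $\Box$
\end{proof}

\begin{lemma}\label{lem:csp}
For all fixed $t,s\ge1$ there is a polynomial time reduction from SAT to $(t,s)$-systems with the following properties. If the formula is satisfiable, some $f:\mathcal X\to\{0,1\}$ has $\val(f)\ge1/(50m)$. If it is not, every $f:\mathcal X\to[0,1]$ has $\val(f)\le2q$.
\end{lemma}

\begin{proof}
We use the standard composition of \cite{KKMO}. Choose $\tau>0$ with $2^{k+1}\tau^{\eta/2}/\eta\le q/2$, and apply Fact A with $\zeta<\min\{\eta,q\tau^2\eta/8\}$. The variables are $\mathcal X=B\times\{-1,1\}^L$. To draw a tuple, let $a\in A$ be the endpoint of a uniformly random edge, and choose $k$ independent uniform edges $e_i=(a,b_i)$ at $a$. Draw $x^1,\dots,x^k$ as in Lemma \ref{lem:test}, and resample each bit with probability $\eta$ to obtain $\tilde x^1,\dots,\tilde x^k$. Set $X_i=(b_i,\tilde x^i\circ\pi_{e_i})$, where $(x\circ\pi)_\ell=x_{\pi(\ell)}$.

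Suppose that $\Lambda$ satisfies a $1-\zeta$ fraction of the edges. Let $f(b,x)$ be the indicator of $x_{\Lambda(b)}=1$. The product in $\val(f)$ is $1$ whenever all $e_i$ are satisfied, column $\Lambda(a)$ equals $u^*$, and no bit of that column is resampled. So $\val(f)\ge(1-k\zeta)(1-k\eta)/(42m)\ge1/(50m)$.

Conversely, suppose that $\val(f)>2q$ for some $f:\mathcal X\to[0,1]$. Put $f_b=f(b,\cdot)$ and $\phi_a(x)=\Ex_{e=(a,b)}f_b(x\circ\pi_e)$. Given $a$, the expected product is the expression of Lemma \ref{lem:test} for $\phi_a$. It exceeds $3q/2$ with probability at least $q/2$ over $a$. For each such $a$ the lemma gives a label $\ell_a$ with $\Inf_{\ell_a}(T_\rho\phi_a)>\tau$. Influences are convex in the function and are at most $1$. So at least a $\tau/2$ fraction of the edges $e=(a,b)$ at $a$ satisfy $\Inf_{\pi_e^{-1}(\ell_a)}(T_\rho f_b)\ge\tau/2$. By (\ref{eq:inf}), each $T_\rho f_b$ has at most $2/(\tau\eta)$ coordinates with influence at least $\tau/2$. Label $b$ by a random one of these, if there is one, and label $a$ by $\ell_a$. In expectation this satisfies at least a $q\tau^2\eta/8>\zeta$ fraction of the edges. Hence the formula is satisfiable. $\Box$
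\end{proof}

\subsection{From Conjunctions to Edge Packing}
We want a variable to be true when its vertex is good. The difficulty is that the degree condition never requires a vertex to be overloaded, so it does not directly express a negation. We make a vertex act as a negated variable in those edges that are too light for it: if it is good, then it can carry only a negligible weight of them. This requires arranging the variables in levels, with the negated variables of each conjunction below the others. To do so without raising the value of the system, we use a multi-scale construction of the kind found in \cite{ABGLS,Lee}.

\begin{lemma}\label{lem:layer}
Fix $t',s'\ge1$, $j,j'\ge0$ and $\epsilon>0$, and put $t=t'+j$ and $k=t+s'+j'$. Given a $(t',s')$-system and a nonempty family $\mathcal P$ of $j$-element sets, one can construct in polynomial time an instance of weighted $(k,t)$-PDBEP with
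\[
\max_{f:\mathcal X\to\{0,1\}}\val(f)-\epsilon\;\le\;\frac{\OPT}{\nu(\mathcal P)}\;\le\;\max_{f:\mathcal X\to[0,1]}\val(f)+2\epsilon .
\]
For $j=0$ we take $\mathcal P=\{\emptyset\}$ and $\nu(\mathcal P)=1$. If $j+j'\ge1$, the instance has no parallel edges.
\end{lemma}

\begin{proof}
Put $k'=t'+s'$, and choose a constant $D$ with $k^22^{-D}\le\epsilon$ and $k/\sqrt D\le\epsilon$. A \emph{level} is a binary string of length $2D$, also read as an integer in $\{0,\dots,4^D-1\}$. Consider the following experiment. Draw a tuple $(X_1,\dots,X_{k'})$ from the system. Independently, draw a uniform $d\in\{0,\dots,D-1\}$ and a uniform $\sigma\in\{0,1\}^d$. Then draw independent levels $\ell_i$, uniform among those with prefix $\sigma1$ for $i\le t'$, and among those with prefix $\sigma0$ for $i>t'$.

For an outcome $\omega$, call $(X_i,\ell_i)$ a \emph{head} if $i\le t'$ and a \emph{tail} otherwise. Let $r(\omega)$ be the least level with prefix $\sigma1$. Heads have level at least $r(\omega)$, and tails have level less than $r(\omega)$. Let $\Omega$ be the set of outcomes whose $k'$ levels are distinct. Each level has at least $D$ free bits, so $\Pr[\Omega]\ge1-k^22^{-D}\ge1-\epsilon$. Put
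\[
N=|\Omega|\,|\mathcal P|,\qquad M=\lceil N|\mathcal X|4^D/\epsilon\rceil .
\]

\emph{Construction.} For every variable $X$ and level $\ell$ create a vertex $(X,\ell)$ with bound $NM^\ell$. For every $\omega\in\Omega$ create $M^{r(\omega)}$ \emph{blocks}. Each block has its own copy of the ground set of $\mathcal P$, with bounds $1$, and its own $j'$ vertices with bound $0$. For each $P\in\mathcal P$ the block has an edge of weight $\Pr[\omega]M^{-r(\omega)}$. This edge consists of the heads and tails of $\omega$, the copy of $P$, and the $j'$ vertices with bound $0$. It has exactly $k$ vertices, and no two edges are parallel if $j+j'\ge1$. Since $D$ is constant, the instance has polynomial size. Two properties follow directly.
\begin{enumerate}
\item[(i)] The vertex $(X,\ell)$ is a head in at most $NM^\ell$ edges.
\item[(ii)] Every edge in which $(X,\ell)$ is a tail has weight at most $M^{-\ell-1}$.
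\end{enumerate}

\emph{Lower bound.} Let $f:\mathcal X\to\{0,1\}$. Consider the outcomes in $\Omega$ for which $f$ is $1$ on all head variables and $0$ on all tail variables. In each of their blocks select the edges of $\nu(\mathcal P)$ disjoint members of $\mathcal P$. The total weight is at least $\nu(\mathcal P)(\val(f)-\epsilon)$. A head of a selected edge is not a tail of any selected edge, so it is good by (i). The copies of the elements of $P$ have degree one. So every selected edge has at least $t'+j=t$ good vertices.

\emph{Upper bound.} Let $Y$ be feasible. By (ii), the edges of $Y$ having a good tail weigh at most $|\mathcal X|4^DN/M\le\epsilon$ in total. Every other edge of $Y$ contains $s'+j'=k-t$ vertices that are not good, namely its tails and its vertices with bound $0$. So its heads and its copy of $P$ are all good. In particular, a block contains at most $\nu(\mathcal P)$ such edges. Hence
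\begin{equation}\label{eq:Y}
w(Y)\le\epsilon+\nu(\mathcal P)\,p,
\end{equation}
where $p$ is the probability in the experiment that all heads are good and no tail is good.

For a string $\sigma$, let $f_\sigma(X)$ be the fraction of the levels $\ell$ with prefix $\sigma$ for which $(X,\ell)$ is good. The levels are drawn independently, so
\[
p=\Ex\Big[\prod_{i\le t'}f_{\sigma1}(X_i)\prod_{i>t'}(1-f_{\sigma0}(X_i))\Big].
\]
Fix $X$. As $f_\sigma=(f_{\sigma0}+f_{\sigma1})/2$, the numbers $f_{\sigma0}(X)$ and $f_{\sigma1}(X)$ are at the same distance $\Delta_\sigma(X)$ from $f_\sigma(X)$. Put $\Phi_d=\Ex_{|\sigma|=d}f_\sigma(X)^2\in[0,1]$. Then $\Ex_{|\sigma|=d}\Delta_\sigma(X)^2=\Phi_{d+1}-\Phi_d$. Averaging over $d$ and using the Cauchy--Schwarz inequality gives $\Ex_{d,\sigma}\Delta_\sigma(X)\le1/\sqrt D$. The tuple is independent of $\sigma$, and all factors lie in $[0,1]$. So we may replace $f_{\sigma0}$ and $f_{\sigma1}$ by $f_\sigma$ one factor at a time, and obtain
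\[
p\le\Ex_{d,\sigma}\val(f_\sigma)+k/\sqrt D\le\max_{f:\mathcal X\to[0,1]}\val(f)+\epsilon .
\]
The upper bound follows from (\ref{eq:Y}) and $\nu(\mathcal P)\ge1$. $\Box$
\end{proof}

\subsection{Choosing the Parameters}
When $s\le t$, about $k/s$ of the $t$ required vertices can be taken out of the conjunction while changing $q$ by only a constant factor. We spend them on a set packing instance.

\begin{theorem}\label{thm:hard}
Facts A and B imply that there is an absolute constant $c_1>0$ with the following property. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for no fixed $1\le t<k$ does weighted $(k,t)$-PDBEP have a randomized polynomial time algorithm with approximation factor $c_1R(k,t)$. This holds even without parallel edges.
\end{theorem}

\begin{proof}
We have $R(2,1)=8$, so taking $c_1<1/8$ lets us assume $k\ge3$. We will choose $t',s',j,j'$ with $t'+j=t$ and $s'+j'=s$. Write $m'=\min\{t',s'\}$ and $q'=q(t',s')$. Apply Lemma \ref{lem:csp} for $(t',s')$ and Fact B for $j$ to the same formula, and put $F=c_0j$. If $j=0$, use $\mathcal P=\{\emptyset\}$ and $\nu_0=F=1$ in place of Fact B. Then apply Lemma \ref{lem:layer} with $\epsilon=\min\{1/(100m'),q'/2\}$.

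With probability at least $0.9$, we have $\OPT\ge\nu_0/(100m')$ if the formula is satisfiable, and $\OPT\le3q'\nu_0/F$ if it is not. The ratio of these bounds is
\[
\Gamma=\frac{F}{300\,m'q'} .
\]
An algorithm with expected weight at least $2\,\OPT/\Gamma$ returns more than $\OPT/\Gamma$ with probability at least $1/\Gamma$. A constant number of runs of it would decide SAT with bounded error. So it remains to achieve $\Gamma=\Omega(R(k,t))$ with $j+j'\ge1$.

If $s>t$, take $j=0$ and $j'=1$. Then $m'=m$. Evaluating $\theta^t(1-\theta)^s$ at $\theta=t/(k-1)\le1/2$ gives $q\ge q'/2$. Since $k/s<2$, we get $\Gamma\ge R(k,t)/1200$.

If $s\le t$, then $t\ge2$. Take $j=\lceil t/(2s)\rceil$ and $j'=0$. Then $t'\ge\lfloor t/2\rfloor\ge t/3$ and $js\le3t/2$. Evaluating at $\theta=t'/(t'+s)$ gives
\[
q\ge q'(1+s/t')^{-j}\ge q'\mathrm{e}^{-js/t'}\ge q'\mathrm{e}^{-9/2}.
\]
Also $m'\le s=m$ and $j\ge k/(4s)$. Hence $\Gamma\ge c_0R(k,t)/(1200\,\mathrm{e}^{9/2})$. $\Box$
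\end{proof}

\noindent
{\bf Remark}: The vertices with bound $0$ serve only to avoid parallel edges. If parallel edges are allowed, we can take $j=j'=0$ when $s>t$, and then all bounds are positive.

\section{Approximation Algorithms for unit weights and small bounds}
The reduction uses large bounds and widely varying weights. We now show, by sampling with alteration, that hardness much beyond $k$ needs both. Consider the following linear program.
\begin{eqnarray*}
\textrm{LP: maximize } & & \sum_{e\in E}w_ey_e\\
\textrm{subject to } & & \sum_{v\in e}y_{e,v}=t\,y_e\quad\forall e\in E\\
 & & \sum_{e\ni v}y_{e,v}\le c_v\quad\forall v\in V\\
 & & 0\le y_{e,v}\le y_e\le1\quad\forall e\in E,\ v\in e
\end{eqnarray*}
Choosing $t$ good vertices in each edge of an optimal solution shows that the value of LP is at least $\OPT$. If $y_e>0$, the vector $(y_{e,v}/y_e)_{v\in e}$ lies in $[0,1]^k$ and has sum $t$. So it can be written in polynomial time as a convex combination of indicator vectors of $t$-element subsets of $e$.

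\begin{theorem}\label{thm:easy}
For all $1\le t\le k$, $(k,t)$-PDBEP has randomized polynomial time algorithms with approximation factor $4k$ for unit weights, and with factor $4k\max_vc_v$ for general weights.
\end{theorem}

\begin{proof}
Solve LP and sample each edge $e$ independently with probability $\lambda y_e$. Give each sampled edge $t$ heads, drawn from its convex combination. Then $e$ is sampled with $v$ as a head with probability $\lambda y_{e,v}$. Heads have positive bounds.

For unit weights take $\lambda=1/(2k)$. Discard a sampled edge if one of its heads $v$ lies in at least $c_v$ other sampled edges. The remaining edges form a feasible set. By Markov's inequality, the expected number of discarded edges is at most
\[
\sum_{v:\,c_v>0}\;\sum_{e\ni v}\lambda y_{e,v}\,\frac{\lambda\sum_{f\ni v}y_f}{c_v}\le\lambda^2k\sum_fy_f .
\]
So at least $(\lambda-\lambda^2k)\sum_ey_e\ge\OPT/(4k)$ edges remain in expectation.

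For general weights take $\lambda=1/(2k\max_vc_v)$. Discard a sampled edge if it contains a head of another sampled edge. All heads of the remaining edges have degree one, so these edges form a feasible set. A sampled edge $e$ is discarded with probability at most $\lambda\sum_{v\in e}c_v\le1/2$. So the expected weight is at least $\lambda\,\OPT/2$. $\Box$
\end{proof}

Adding $k-t$ vertices with bound $0$ to every set turns $t$-set packing into $(k,t)$-PDBEP with unit weights and bounds at most $1$. By Fact B, factor $4k$ is therefore optimal up to a constant in both of these special cases when $t\ge k/2$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

\medskip\noindent
{\bf Remark}: Ignore the edges lighter than $\max_ew_e/(2|E|)$, group the others by powers of two, and apply the unit weight algorithm to each group. The best group gives factor $O(k\log|E|)$, which extends the logarithmic factor of \cite{ASM} to hypergraphs. This is consistent with Theorem \ref{thm:hard}, in which $k$ is fixed and the instance grows.

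\section{Future work}
The constants in Theorems \ref{thm:alg} and \ref{thm:hard} are far apart. The first case in which to look for the sharp constant is $t=1$, where our upper bound is $\mathrm{e}k$.

With unit weights and $t=o(k)$, we do not know whether factor $o(k)$ is possible. It would also be interesting to determine the weighted threshold as a function of the largest degree bound, since for $t=\lceil k/2\rceil$ it rises from $\Theta(k)$ to $\Theta(2^k/k)$ as this bound grows.

Finally, Aurora, Jena and Raman \cite{AJR} allow the edges of a graph to have demands. Our lower bound applies to the hypergraph version of their problem, but our algorithm uses unit demands when it assigns slots.

\end{document}
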